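# Compositional ADAM Revisited: A Short Pathwise Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Tutunov et al. (2020) that C-ADAM, an adaptive solver for nested expectations, reaches a $\delta$-stationary point with $\mathcal O(\delta^{-2.25})$ oracle calls. The algorithm, assumptions and parameter schedule are unchanged. The proof adds two elementary inequalities that hold for every realisation of the samples, and uses probability only to bound the variance of sample means. It needs no smallness condition on the learning-rate constant and introduces no dimension factors. With a different schedule, the same calculation gives $\mathcal O(\delta^{-2})$.

## 1 Introduction

Objectives in meta-learning and risk-averse decision making often place one expectation inside a non-linear function under another. C-ADAM (Tutunov et al., 2020) minimises such objectives by feeding ADAM (Kingma & Ba, 2014) a gradient built from a running estimate of the inner expectation.

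Two features make this method look hard to analyse: the adaptive denominator is correlated with the direction it rescales, and the running estimate is updated at extrapolated points. The original proof treats the first by a coordinate-wise decorrelation. For the second, it unrolls the estimate over the whole history, expands to second order, and bounds three auxiliary sequences with a lemma on decaying recursions.

We show that none of this is needed. The batches grow, so polarisation handles the denominator whatever its correlation with the numerator. The averaging weight is constant, so the extrapolated point is within a fixed multiple of one step from the current iterate. Lipschitz continuity then lets us move the samples back to that iterate, at a cost which the descent pays for. What remains is a deterministic calculation with one scalar recursion.

## 2 Related Work

Stochastic compositional gradient descent and its extrapolated variant are due to Wang et al. (2017). Wang et al. (2016) obtained $\mathcal O(\delta^{-2.25})$ with extrapolation. Tutunov et al. (2020) reached this rate for C-ADAM by combining that tracking analysis with the ADAM analysis of Zaheer et al. (2018). We know of no other proof of their theorem. The rate $\mathcal O(\delta^{-2})$ is known for different algorithms (Ghadimi et al., 2020; Chen et al., 2021). These include an ADAM-type method of Chen et al., which uses a different inner estimate and a monotone denominator.

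Closest in technique is the work of Guo et al. (2021). Our descent inequality (6) is their Lemma 5 with the step-size condition left out, and they also use its spare term to absorb the drift of a moving average. An unpreconditioned form appears in Li et al. (2021). Bounding a plain moving average by Lipschitz continuity goes back to Wang et al. (2017, Lemma 2), and Chen et al. (2021) compare one sample at two points as part of their algorithm. Lemma 1, the moment bounds in (2) and the summation by parts are already in Tutunov et al. (2020).

Our contribution is the observation that the *extrapolated* estimate can also be handled at first order, and pathwise, by comparing its batch at two points in the analysis only (Lemma 2). Inserting the lemma of Guo et al. into the original proof would remove the decorrelation but leave the whole tracking analysis. Lemma 2 removes that as well. Everything we use is proved below.

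## 3 Compositional ADAM

### 3.1 Problem Definition, Notation & Assumptions

Given random maps $f_\nu:\mathbb R^q\to\mathbb R$ and $g_\omega:\mathbb R^p\to\mathbb R^q$, the problem is

$$
\min_{x\in\mathbb R^p}\ \mathcal J(x)=f(g(x)),\qquad f=\mathbb E_\nu[f_\nu],\quad g=\mathbb E_\omega[g_\omega]. \tag{1}
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\nabla g$ for the $q\times p$ Jacobian. Thus $\nabla\mathcal J(x)=\nabla g(x)^{\mathsf T}\nabla f(g(x))$. Both assumptions below are those of Tutunov et al. (2020).

**Assumption 1.** For all $\nu$ and $\omega$:

1. $|f_\nu|\le B_f$ and $\|\nabla f_\nu\|\le M_f$ everywhere;
2. $\nabla f_\nu$ is $L_f$-Lipschitz;
3. $g_\omega$ is $M_g$-Lipschitz, so that $\|\nabla g_\omega\|\le M_g$;
4. $\nabla g_\omega$ is $L_g$-Lipschitz.

These bounds pass to sample means. They also pass to $f$ and $g$, since bounded derivatives allow differentiation under the expectation.

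**Lemma 1.** *Under Assumption 1, $\nabla\mathcal J$ is Lipschitz with constant $L=M_g^2L_f+L_gM_f$.*

The lemmas are proved in Appendix A.

At iteration $t$ the oracles draw three batches, of sizes $K_t^{(1)},K_t^{(2)},K_t^{(3)}$. The samples within each batch are i.i.d. We denote by

$$
\overline{\nabla f_t}(\cdot),\qquad \overline{\nabla g_t}(\cdot),\qquad \overline{g_t}(\cdot)
$$

the means of $\nabla f_\nu$, $\nabla g_\omega$ and $g_\omega$ over the respective batches, regarded as functions. Each sample counts as one oracle call.

**Assumption 2.**

1. The sample collections of different iterations are independent.
2. For fixed $x,y$ and samples $\omega_{t_i},\nu_{t_j}$ of iteration $t$,
$$
\mathbb E[g_{\omega_{t_i}}(x)]=g(x),\qquad
\mathbb E\big[\nabla g_{\omega_{t_i}}(x)^{\mathsf T}\nabla f_{\nu_{t_j}}(y)\big]=\nabla g(x)^{\mathsf T}\nabla f(y).
$$
3. For fixed $x,y$,
$$
\begin{aligned}
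\mathbb E\|\nabla f_{\nu_{t_j}}(y)-\nabla f(y)\|^2&\le\sigma_1^2,\\
\mathbb E\|\nabla g_{\omega_{t_i}}(x)-\nabla g(x)\|^2&\le\sigma_2^2,\\
\mathbb E\|g_{\omega_{t_i}}(x)-g(x)\|^2&\le\sigma_3^2.
\end{aligned}
$$

The three batches of one iteration need not be independent of each other.

### 3.2 Algorithm & Theoretical Results

**Algorithm 1 (C-ADAM; Tutunov et al., 2020).** Fix $x_1\in\mathbb R^p$ and $\epsilon>0$. Set $y_1=0$ and $m_0=v_0=0$. For $t=1,\dots,T$, compute

$$
\begin{aligned}
h_t&=\overline{\nabla g_t}(x_t)^{\mathsf T}\,\overline{\nabla f_t}(y_t),\\
m_t&=\gamma_t^{(1)}m_{t-1}+(1-\gamma_t^{(1)})\,h_t,\\
v_t&=\gamma_t^{(2)}v_{t-1}+(1-\gamma_t^{(2)})\,h_t^2,\\
x_{t+1}&=x_t-\alpha_t\,m_t/(\sqrt{v_t}+\epsilon),\\
z_{t+1}&=x_t+(x_{t+1}-x_t)/\beta_t,\\
y_{t+1}&=(1-\beta_t)\,y_t+\beta_t\,\overline{g_t}(z_{t+1}).
\end{aligned}
$$

Squares, roots and quotients of vectors are coordinate-wise. The output $\tilde x$ is drawn uniformly from $x_1,\dots,x_T$.

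**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with*

$$
\alpha_t=C_\alpha t^{-1/5},\qquad \beta_t=C_\beta,\qquad K_t^{(i)}=\lceil C_i t^{4/5}\rceil\quad(i=1,2,3),
$$

$$
\gamma_t^{(1)}=C_\gamma\mu^t,\qquad \gamma_t^{(2)}=1-C_\alpha t^{-2/5}(1-C_\gamma\mu^t)^2 .
$$

*Here $C_\beta,\mu\in(0,1)$, and the other constants are any positive numbers for which the algorithm is defined, that is, $v_t\ge0$. Then there is a constant $C_*$ such that, for every $T\ge1$,*

$$
\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le C_*\,T^{-4/5}.
$$

*Consequently, for every $\delta\in(0,1)$, the bound $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$ is reached with $\mathcal O(\delta^{-5/4})$ iterations and $\mathcal O(\delta^{-9/4})$ oracle calls.*

**Proof Road-Map:** One step decreases $\mathcal J$ in proportion to $\|\nabla\mathcal J(x_t)\|^2+\|m_t\|^2$, up to the error in the direction $m_t$. Summed over time, that error is controlled by sampling noise and $\sum_t\alpha_t^2\|m_t\|^2$ (Lemma 2). Since $\alpha_t\to0$, the term $\|m_t\|^2$ absorbs the latter. Only then do we take expectations (Lemma 3).

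#### 3.2.1 Preliminary Lemmas

Put $\beta=C_\beta$ and $G=M_fM_g$. We take the weights $\gamma_t^{(1)},\gamma_t^{(2)}$ to lie in $[0,1]$, as they do when $C_\alpha,C_\gamma\le1$. Other constants only enlarge $G$ (Appendix A.4).

By Assumption 1, $\|h_t\|\le G$. The vectors $m_t$ and $v_t$ are convex combinations of $0,h_1,\dots,h_t$ and of $0,h_1^2,\dots,h_t^2$, respectively. Hence, with $P_t=\operatorname{diag}(\sqrt{v_t}+\epsilon)^{-1}$,

$$
\|h_t\|,\|m_t\|\le G,\qquad
\frac{I}{G+\epsilon}\preceq P_t\preceq\frac I\epsilon,\qquad
\|x_{t+1}-x_t\|\le\frac{\alpha_t}{\epsilon}\|m_t\|. \tag{2}
$$

We measure the sampling errors at $x_t$ and $g(x_t)$, although the algorithm evaluates $\overline{g_t}$ and $\overline{\nabla f_t}$ elsewhere:

$$
\xi_t=\overline{g_t}(x_t)-g(x_t),\qquad
\zeta_t=\overline{\nabla g_t}(x_t)^{\mathsf T}\,\overline{\nabla f_t}(g(x_t))-\nabla\mathcal J(x_t). \tag{3}
$$

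Let $N_t=\|\xi_t\|^2+\|\zeta_t\|^2$ and $r_t=m_t-\nabla\mathcal J(x_t)$.

**Lemma 2 (Direction Error).** *There is a constant $C'$, depending only on $G,M_g,L_f,\beta,\epsilon$ and $\|g(x_1)\|$, such that for every $T$ and every realisation of the samples,*

$$
\sum_{t=1}^T\|r_t\|^2\le C'\Big(1+\sum_{t=1}^T\big[(\gamma_t^{(1)})^2+N_t+\alpha_t^2\|m_t\|^2\big]\Big). \tag{4}
$$

**Lemma 3 (Sampling Error).** *For every $t$,*

$$
\mathbb E[N_t]\le\frac{2M_g^2\sigma_1^2}{K_t^{(1)}}+\frac{2M_f^2\sigma_2^2}{K_t^{(2)}}+\frac{\sigma_3^2}{K_t^{(3)}}. \tag{5}
$$

#### 3.2.2 Steps in Main Proof

Write $\mathcal J_t=\mathcal J(x_t)$ and $\nabla_t=\nabla\mathcal J(x_t)$.

**Step 1: one iteration.** Since $x_{t+1}-x_t=-\alpha_tP_tm_t$, Lemma 1 and (2) give

$$
\mathcal J_{t+1}\le\mathcal J_t-\alpha_t\nabla_t^{\mathsf T}P_tm_t+\frac{L\alpha_t^2}{2\epsilon^2}\|m_t\|^2 .
$$

By polarisation and (2),

$$
2\nabla_t^{\mathsf T}P_tm_t
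=\nabla_t^{\mathsf T}P_t\nabla_t+m_t^{\mathsf T}P_tm_t-r_t^{\mathsf T}P_tr_t
\ge\frac{\|\nabla_t\|^2+\|m_t\|^2}{G+\epsilon}-\frac{\|r_t\|^2}{\epsilon}.
$$

Together these yield

$$
\frac{\|\nabla_t\|^2+\|m_t\|^2}{G+\epsilon}
\le\frac{2(\mathcal J_t-\mathcal J_{t+1})}{\alpha_t}+\frac{\|r_t\|^2}{\epsilon}+\frac{L\alpha_t}{\epsilon^2}\|m_t\|^2. \tag{6}
$$

**Step 2: summation.** Because $|\mathcal J|\le B_f$ and $\alpha_t$ is non-increasing,

$$
\sum_{t=1}^T\frac{\mathcal J_t-\mathcal J_{t+1}}{\alpha_t}
=\frac{\mathcal J_1}{\alpha_1}+\sum_{t=2}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\mathcal J_t-\frac{\mathcal J_{T+1}}{\alpha_T}
\le\frac{2B_f}{\alpha_T}.
$$

Sum (6) and insert (4). With $C=(G+\epsilon)\max\{4B_f,\ C'/\epsilon,\ L/\epsilon^2\}$, every realisation satisfies

$$
\sum_{t=1}^T\|\nabla_t\|^2
\le C\Big(1+\frac1{\alpha_T}+\sum_{t=1}^T\big[(\gamma_t^{(1)})^2+N_t\big]\Big)
+\sum_{t=1}^T\big(C\alpha_t+C\alpha_t^2-1\big)\|m_t\|^2. \tag{7}
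$$

**Step 3: expectation.** Since $\alpha_t\to0$, only finitely many coefficients in the last sum are positive. That sum is therefore at most the finite constant

$$
G^2\sum_{t\ge1}\max\{C\alpha_t+C\alpha_t^2-1,\,0\}.
$$

The series $\sum_t(\gamma_t^{(1)})^2$ converges geometrically, and $1/\alpha_T=T^{1/5}/C_\alpha$. By Lemma 3 and $\sum_{t\le T}t^{-4/5}\le5T^{1/5}$, we also have $\sum_{t\le T}\mathbb E[N_t]=\mathcal O(T^{1/5})$. Taking expectations in (7) gives

$$
\mathbb E\|\nabla\mathcal J(\tilde x)\|^2=\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le C_*T^{-4/5}.
$$

This is at most $\delta$ for $T=\lceil(C_*/\delta)^{5/4}\rceil$. The number of oracle calls is then at most $(C_1+C_2+C_3+3)\,T^{9/5}=\mathcal O(\delta^{-9/4})$. $\qquad\blacksquare$

**Remark (constants).** The original proof takes $C_\gamma<1/2$ and $C_\alpha\le\epsilon/(8p(L+M_fM_g))$. Neither condition is needed here, and $C_*$ has no explicit dependence on $p$ or $q$. That proof also uses $C_\alpha^2$ in $\gamma_t^{(2)}$ where the statement has $C_\alpha$. Ours covers both, since $v_t$ enters only through (2). Finally, as applied to this schedule, the original recursion lemma (their Lemma 3) asks for $C_\beta>7/5$, whereas the theorem has $C_\beta<1$. This difficulty does not arise here.

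## 4 Use Case: Other Schedules

Inequality (7) holds for any positive non-increasing step sizes, any batch sizes and any weights in $[0,1]$. Its constant $C$ depends on none of these, so other schedules need no further analysis.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Take $\beta_t=C_\beta\in(0,1)$, $\gamma_t^{(1)}=C_\gamma\mu^t\in[0,1]$ with $\mu\in(0,1)$, and arbitrary $\gamma_t^{(2)}\in[0,1]$. Algorithm 1 reaches $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$ with*

1. *$\mathcal O(\delta^{-(2-a)/(1-a)})$ oracle calls, if $\alpha_t=C_\alpha t^{-a}$ and $K_t^{(i)}=\lceil t^{1-a}\rceil$, for any $a\in(0,1)$ and $C_\alpha>0$;*
2. *$\mathcal O(\delta^{-2})$ oracle calls, if $K_t^{(i)}=T$ and $\alpha_t=\alpha>0$ with $C\alpha+C\alpha^2\le1$.*

*Proof.* In the first case, the argument of Step 3 bounds the expected right-hand side of (7) by $\mathcal O(T^a)$. The error is thus $\mathcal O(T^{a-1})$ after $\mathcal O(T^{2-a})$ calls. In the second case, the last sum in (7) is non-positive and the other terms have expectation $\mathcal O(1)$. The error is thus $\mathcal O(1/T)$ after $3T^2$ calls. $\blacksquare$

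The exponent $9/4$ is the case $a=1/5$, so it comes from the schedule and is not a limit of C-ADAM.

## 5 Conclusions and Future Work

The convergence theorem for C-ADAM follows from polarisation, one contraction and the variance of sample means. The argument relies on large batches and a constant averaging weight. When $\beta_t\to0$, the first-order estimate in Lemma 2 deteriorates. It would be interesting to find an equally short analysis of that regime with batches of bounded size.

## Appendix A: Theoretical Results

### A.1 Proof of Lemma 1

For all $x,x'$,

$$
\begin{aligned}
\|\nabla\mathcal J(x)-\nabla\mathcal J(x')\|
&\le M_g\|\nabla f(g(x))-\nabla f(g(x'))\|+M_f\|\nabla g(x)-\nabla g(x')\|\\
&\le(M_g^2L_f+M_fL_g)\|x-x'\|. \qquad\blacksquare
\end{aligned}
$$

### A.2 Proof of Lemma 2

Let $e_t=y_t-g(x_t)$. The update of $y_t$ can be written as

$$
e_{t+1}=(1-\beta)e_t+\beta\xi_t+\beta\big[\overline{g_t}(z_{t+1})-\overline{g_t}(x_t)\big]+\big[g(x_t)-g(x_{t+1})\big].
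$$

Since $\beta(z_{t+1}-x_t)=x_{t+1}-x_t$, each of the last two terms has norm at most $M_g\|x_{t+1}-x_t\|$. By (2),

$$
\|e_{t+1}\|\le(1-\beta)\|e_t\|+\beta u_t,\qquad
u_t=\|\xi_t\|+\frac{2M_g}{\beta\epsilon}\,\alpha_t\|m_t\|.
$$

Convexity of the square gives $\beta\|e_t\|^2\le\|e_t\|^2-\|e_{t+1}\|^2+\beta u_t^2$. Summing, with $e_1=-g(x_1)$, we get

$$
\sum_{t=1}^T\|e_t\|^2\le\frac{\|g(x_1)\|^2}{\beta}+\sum_{t=1}^T\Big(2\|\xi_t\|^2+\frac{8M_g^2}{\beta^2\epsilon^2}\,\alpha_t^2\|m_t\|^2\Big). \tag{8}
$$

Next, the update of $m_t$ and definition (3) give

$$
r_t=\gamma_t^{(1)}(m_{t-1}-h_t)+\overline{\nabla g_t}(x_t)^{\mathsf T}\big[\overline{\nabla f_t}(y_t)-\overline{\nabla f_t}(g(x_t))\big]+\zeta_t .
$$

Hence

$$
\|r_t\|^2\le12G^2(\gamma_t^{(1)})^2+3M_g^2L_f^2\|e_t\|^2+3\|\zeta_t\|^2 .
$$

Summing and inserting (8) proves (4). $\blacksquare$

### A.3 Proof of Lemma 3

Condition on the iterations before $t$. This fixes $x_t$ and, by Assumption 2.1, leaves the law of the new samples unchanged. For a random vector $X$, put $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Recall that $\operatorname{Var}X\le\mathbb E\|X-c\|^2$ for every constant $c$, and that averaging $K$ i.i.d. copies divides the variance by $K$. In particular, $\mathbb E\|\xi_t\|^2\le\sigma_3^2/K_t^{(3)}$.

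Let $\bar A=\overline{\nabla g_t}(x_t)$ and $\bar b=\overline{\nabla f_t}(g(x_t))$, with means $A$ and $b$. Assumption 2.2 gives $\mathbb E[\bar A^{\mathsf T}\bar b]=\nabla\mathcal J(x_t)$. Taking $c=A^{\mathsf T}b$,

$$
\begin{aligned}
\mathbb E\|\zeta_t\|^2=\operatorname{Var}(\bar A^{\mathsf T}\bar b)
&\le\mathbb E\big\|\bar A^{\mathsf T}(\bar b-b)+(\bar A-A)^{\mathsf T}b\big\|^2\\
&\le2M_g^2\operatorname{Var}(\bar b)+2\operatorname{Var}(\bar A^{\mathsf T}b).
\end{aligned}
$$

The vectors $\bar b$ and $\bar A^{\mathsf T}b$ are means of $K_t^{(1)}$ and $K_t^{(2)}$ i.i.d. vectors. By Assumption 2.3 and $\|b\|\le M_f$, the individual variances are at most $\sigma_1^2$ and $M_f^2\sigma_2^2$, respectively. This proves (5). $\blacksquare$

### A.4 Weights Outside $[0,1]$

If $C_\alpha$ or $C_\gamma$ is large, finitely many of the weights in Theorem 1 may leave $[0,1]$. Put

$$
\kappa=\prod_{t\ge1}\ \prod_{j=1,2}\big(|\gamma_t^{(j)}|+|1-\gamma_t^{(j)}|\big).
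$$

Every factor is at least $1$ and all but finitely many equal $1$, so $1\le\kappa<\infty$. Induction on $t$, using the partial products, gives $\|m_t\|\le\kappa M_fM_g$ and $\|v_t\|_\infty\le\kappa(M_fM_g)^2$. Thus (2) holds with $G=\kappa M_fM_g$ whenever $v_t\ge0$. The restriction to $[0,1]$ was used only to obtain (2), so the rest of the proof is unchanged. $\blacksquare$
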